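# Tighter speedup bounds for the allocation of recurrent workloads upon heterogeneous multiprocessors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the assignment of independent sporadic tasks to unrelated processors, each of which runs preemptive EDF. A polynomial-time partitioning algorithm with speedup bound 5.6 is presented; it places no restriction on how deadlines relate to periods. The best earlier bounds were 7.83 for constrained deadlines and 12.9 for arbitrary deadlines. We also prove that, unless P = NP, no polynomial-time algorithm has a speedup bound below 2.5, even for constrained deadlines. The earlier lower bound was 2. Finally, the linear relaxation that we round is shown to have an integrality gap between 3 and 5.6.

**Keywords** task partitioning · sporadic tasks · unrelated machines · speedup bound · iterative rounding · hardness of approximation

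## 1 Introduction

On a heterogeneous multiprocessor, the same piece of code may run quickly on one core and slowly on another. A designer who binds each recurrent task to one core must therefore make many interdependent choices, and deciding whether some binding meets all deadlines is NP-hard. Efficient algorithms for this problem are compared by their *speedup bound*. An algorithm has speedup bound $\alpha$ if it either returns a partition that is feasible on processors $\alpha$ times as fast, or correctly reports that no partition is feasible on the given ones.

Earlier work falls into two groups.

- Some results restrict the tasks or the platform. With implicit deadlines the problem is makespan minimization on unrelated machines, for which Lenstra, Shmoys and Tardos [10] gave a 2-approximation. An approximation scheme exists if, in addition, there are only a constant number of processor types [13]. For more general deadlines on identical processors, see [3, 6].
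- For general deadlines on unrelated processors, Marchetti-Spaccamela, Rutten, van der Ster and Wiese [11] obtained the speedup bound $8+2\sqrt6\approx12.9$. They also showed that a bound below 2 would imply P = NP. Baruah, Bonifaci, Bruni and Marchetti-Spaccamela [2] lowered the upper bound to $5+2\sqrt2\approx7.83$ for constrained deadlines. To our knowledge, these bounds have not been improved since.

In this paper, we narrow the gap from both sides.

**Our approach.** As in [2, 11], we write an integer linear program (ILP) with geometrically spaced checkpoints, solve its relaxation, derive a second program from the solution, and round that program iteratively. The counting principle behind the rounding also comes from those papers; see [8, 9] for its background. Two ingredients are new.

First, we do not sparsify the checkpoint constraints. They stay nested, and we drop one only when the remaining rounding error is tolerable at every time for which it is responsible. An area argument shows that some constraint can always be dropped. Rounding under general nested constraints is the subject of the conjectures in [1, 5], on which we do not rely.

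Second, we replace the utilization constraint by a weighted constraint fitted to the fractional solution. This lets the first job of each task and its later jobs share the processor's capacity in the analysis.

**Our results.** Theorem 1 gives the speedup bound $28/5=5.6$ for arbitrary deadlines, a case that [2] leaves for future work. Theorem 2 raises the hardness threshold to $5/2$. Theorem 3 shows that an analysis which compares only against the natural linear relaxation cannot give a bound below 3. Table 1 summarizes the comparison.

| | Earlier | This paper |
|---|---|---|
| Polynomial-time bound, constrained deadlines | 7.83 [2] | 5.6 |
| Polynomial-time bound, arbitrary deadlines | 12.9 [11] | 5.6 |
| Lower bound, unless P = NP | 2 [11] | 2.5, already for constrained deadlines |

**Table 1** Speedup bounds for partitioned EDF upon unrelated processors

**Outline of the paper.** Section 2 fixes the model. Section 3 constructs the two programs, and Section 4 rounds the second one. Section 5 proves the lower bounds. Section 6 concludes.

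## 2 System model, background, and notation

Tasks are indexed by $N=\{1,\dots,n\}$ and processors by $M=\{1,\dots,m\}$. Task $i$ has a relative deadline $d_i$, a period $p_i$, and a worst-case execution time (WCET) $c_{ij}$ on each processor $j$. These parameters are positive integers, written in binary. Deadlines are *constrained* if $d_i\le p_i$ for all $i$; Sections 3 and 4 do not assume this. We write $u_{ij}=c_{ij}/p_i$ and $d_{\max}=\max_i d_i$.

The demand bound function of task $i$ on processor $j$ is

$$\mathrm{dbf}_{ij}(t)=c_{ij}\max\Big\{0,\Big\lfloor\frac{t-d_i}{p_i}\Big\rfloor+1\Big\}.$$

By [4], preemptive EDF meets all deadlines under a partition $f:N\to M$, on processors of speed $\alpha$, if and only if

$$\sum_{i:f(i)=j}\mathrm{dbf}_{ij}(t)\le\alpha t\qquad\forall j\in M,\ \forall t>0.\tag{1}$$

We then call $f$ *feasible at speed* $\alpha$. Letting $t\to\infty$ in (1) shows that each processor has utilization at most $\alpha$. A pair $(i,j)$ is *admissible* if $c_{ij}\le\min\{d_i,p_i\}$. A partition that is feasible at speed 1 uses only admissible pairs.

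Some further notation is needed.

- $B_{ij}(t)$ is the demand of the first job: it equals $c_{ij}$ if $t\ge d_i$, and 0 otherwise.
- $R_{ij}(t)=c_{ij}\max\{0,\lfloor(t-d_i)/p_i\rfloor\}$ is the demand of the later jobs. Thus $\mathrm{dbf}_{ij}=B_{ij}+R_{ij}$.
- $K=\lceil\log_2d_{\max}\rceil+2$. For $k=0,\dots,K$, the $k$th *window* is $W_k=(2^{k-1},2^k]$.

**Lemma 1** *Let $(i,j)$ be admissible and $t>0$.*

*(a) $R_{ij}(t)\le u_{ij}t\le t$ and $\mathrm{dbf}_{ij}(t)\le t$.*

*(b) If $T\ge\nu t$ for a positive integer $\nu$, then $\dfrac{R_{ij}(T)}{T}\ge\dfrac{\nu}{\nu+1}\cdot\dfrac{R_{ij}(t)}{t}$.*

*Proof* Both functions vanish for $t<d_i$. For $t\ge d_i$ we have $R_{ij}(t)\le u_{ij}(t-d_i)$. Together with $u_{ij}\le1$ and $c_{ij}\le d_i$, this gives (a).

For (b), let $a=\lfloor T/t\rfloor\ge\nu$. If $R_{ij}(t)=hc_{ij}$ with $h\ge1$, then $t\ge d_i+hp_i$, so $T\ge d_i+ahp_i$. Hence $R_{ij}(T)\ge aR_{ij}(t)$. Since $T<(a+1)t$, the claim follows. □

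## 3 An ILP model with nested constraints

### 3.1 A review of the method of [2]

The algorithm of [2] bounds each demand bound function by a linear term plus a constant. The linear terms are controlled by one utilization constraint per processor, and contribute 2 to the speedup bound. The constants are grouped into deadline classes of ratio $\rho$, with a separate constraint for each class. They contribute $\rho+\rho^2/(\rho-1)\ge3+2\sqrt2$.

In our analysis, the first jobs will contribute 4 and the later jobs $8/5$.

### 3.2 The initial relaxation

There is a variable $x_{ij}$ for each admissible pair, and all sums in Sections 3 and 4 range over admissible pairs only. We begin with

$$\begin{aligned}
\sum_{j}x_{ij}&=1&&\forall i\in N,\\
\sum_{i}u_{ij}x_{ij}&\le1&&\forall j\in M,\\
\sum_{i}\mathrm{dbf}_{ij}(2^k)\,x_{ij}&\le2^k&&\forall j\in M,\ 0\le k\le K,\\
x&\ge0.
\end{aligned}\tag{2}$$

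Every partition that is feasible at speed 1 gives a 0/1 solution of (2). If (2) has no solution, the algorithm therefore reports infeasibility. Otherwise it computes a solution $x^*$.

### 3.3 A weighted utilization constraint

Put $\sigma=3/5$. For each processor $j$, define

$$b_{jk}=\sum_iR_{ij}(2^k)\,x^*_{ij},\qquad H_j(t)=\sigma t+b_{jk}\quad(t\in W_k).$$

We use $H_j(t)$ as a budget for the later jobs. The *weight* of an admissible pair is

$$w_{ij}=\max\Big\{\frac{u_{ij}}2,\ \max_{1/2<t\le2^K}\frac{R_{ij}(t)}{H_j(t)}\Big\}.\tag{3}$$

The weights can be computed in polynomial time. Since $H_j$ is increasing, the inner maximum is either 0 or attained at a jump $t=d_i+hp_i$ of $R_{ij}$. Within one window, the ratio $hc_{ij}/(\sigma(d_i+hp_i)+b_{jk})$ increases with $h$. So only the last jump in each window has to be examined.

**Lemma 2** *For every $j\in M$, $\sum_iw_{ij}x^*_{ij}\le1$.*

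*Proof* We omit the subscript $j$, and set $\theta=19/20$. The plan is to bound the sum by $\int_0^1ds/(\sigma+\theta s)$.

Let $I$ be the set of tasks with $w_i>u_i/2$. For $i\in I$, let $t_i$ attain the inner maximum in (3), and let $I_k=\{i\in I:t_i\in W_k\}$. For $i\in I_k$ put

$$v_i=R_i(t_i)/t_i\le u_i,\qquad r_i=2^k/t_i\ge1.$$

With $q_k=b_k/2^k$, we then have $w_i=v_i/(\sigma+r_iq_k)$. Further, let

$$y_k=\sum_{i\in I_k}x_i^*v_i,\qquad a_k=\sum_{i\in I_k}x^*_i\frac{v_i}{r_i},\qquad Y_k=\sum_{l\le k}y_l,$$

where $y_k=0$ for $k<0$. The utilization constraint in (2) gives

$$\sum_{i\notin I}x^*_iu_i\le1-Y_K.\tag{4}$$

*Step 1: the tasks of one window.* For $l\ge1$, let $\eta_l=\min\{\theta,\,2^l/(2^l+1)\}$. If $i\in I_{k-l}$, then $2^k\ge2^lt_i$, and Lemma 1(b) gives $R_i(2^k)/2^k\ge\eta_lv_i$. If $i\in I_k$, monotonicity gives $R_i(2^k)/2^k\ge v_i/r_i$. Therefore

$$q_k\ge a_k+\sum_{l\ge1}\eta_ly_{k-l}.$$

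Put $C_k=\sigma+\sum_{l\ge1}\eta_ly_{k-l}$ and $D_k=C_k+y_k$. Since $r_i\ge1$, we get $\sigma+r_iq_k\ge C_k+r_ia_k$ for $i\in I_k$.

Suppose $a_k>0$. The numbers $x_i^*v_i/(r_ia_k)$, $i\in I_k$, form a probability distribution under which $r_i$ has mean $y_k/a_k$. The function $r\mapsto r/(C_k+ra_k)$ is concave, so Jensen's inequality yields

$$\sum_{i\in I_k}x_i^*w_i\le\sum_{i\in I_k}\frac{x^*_iv_i}{r_i}\cdot\frac{r_i}{C_k+r_ia_k}\le\frac{y_k}{D_k}.\tag{5}$$

If $a_k=0$, the two ends of (5) are both 0.

*Step 2: changing the denominators.* Let $G_k=\sigma+\theta(Y_{k-1}+y_k/2)$. We claim that

$$\sum_{k=0}^K\frac{y_k}{D_k}\le\sum_{k=0}^K\frac{y_k}{G_k}.\tag{6}$$

We first show that $D_kG_k$ is nondecreasing in $k$. The $\eta_l$ are nondecreasing and $\eta_1=2/3$, so

$$D_k-D_{k-1}\ge-\tfrac13y_{k-1},\qquad G_k-G_{k-1}\ge\tfrac\theta2y_{k-1}.$$

Also $D_k\ge\sigma+\frac23Y_{k-1}$, which gives $\frac\theta2D_k\ge\frac13(\sigma+\theta Y_{k-1})\ge\frac13G_{k-1}$. Hence

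$$D_kG_k-D_{k-1}G_{k-1}=D_k(G_k-G_{k-1})+G_{k-1}(D_k-D_{k-1})\ge0.$$

Let $\Gamma=\sum_ky_k^2/(D_kG_k)$. By this monotonicity and $y_ky_{k-l}\le(y_k^2+y_{k-l}^2)/2$, we have $\sum_ky_ky_{k-l}/(D_kG_k)\le\Gamma$ for every $l\ge1$. Now

$$G_k-D_k=-\Big(1-\frac\theta2\Big)y_k+\sum_{l\ge1}(\theta-\eta_l)\,y_{k-l},$$

and $\theta-\eta_l=0$ for $l\ge5$. Consequently

$$\sum_k\Big(\frac{y_k}{D_k}-\frac{y_k}{G_k}\Big)=\sum_k\frac{y_k(G_k-D_k)}{D_kG_k}\le\Big(-\frac{21}{40}+\frac{17}{60}+\frac3{20}+\frac{11}{180}+\frac3{340}\Big)\Gamma\le0.$$

This proves (6).

*Step 3: summing.* The function $1/(\sigma+\theta s)$ is convex, and $1/G_k$ is its value at the midpoint of $[Y_{k-1},Y_k]$. So $y_k/G_k$ is at most its integral over that interval. By (4), the tasks outside $I$ contribute at most $(1-Y_K)/2$. Since $\sigma+\theta<2$, this is at most the integral over $[Y_K,1]$. With (5) and (6), we obtain

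$$\sum_iw_ix_i^*\le\int_0^1\frac{ds}{\sigma+\theta s}=\frac{20}{19}\ln\frac{31}{12}<1,$$

because $e^{19/20}>2.584>31/12$. □

The program that we round is

$$\sum_jx_{ij}=1\qquad\forall i\in N,\tag{7a}$$

$$\sum_iB_{ij}(2^k)\,x_{ij}\le2^k-b_{jk}\qquad\forall j\in M,\ 0\le k\le K,\tag{7b}$$

$$\sum_iw_{ij}x_{ij}\le1\qquad\forall j\in M,\tag{7c}$$

with $x\ge0$. We call (7b) the *window constraints* and (7c) the *rate constraints*. By (2) and Lemma 2, $x^*$ is a solution of (7).

## 4 A rounding procedure with speedup factor 5.6

### 4.1 The procedure

Each variable is either *free* or *fixed* to 0 or 1. Initially all variables are free. Given the current solution $x$, put $z_{ij}=1-x_{ij}$ for a free variable and $z_{ij}=0$ for a fixed one. Whatever happens afterwards, the final 0/1 vector $\hat x$ satisfies

$$\hat x_{ij}\le x_{ij}+z_{ij}.\tag{8}$$

Define

$$Z_j=\sum_iz_{ij},\qquad Z_j(t)=\sum_{i:d_i\le t}z_{ij},\qquad E_j(t)=\sum_{i:d_i\le t}z_{ij}c_{ij}.$$

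While a free variable remains, we compute an extreme point $x$ of the current program. If some free variables are integral in $x$, we fix all of them. Otherwise we drop one constraint of some processor $j$, using one of the following rules.

- **Rule 1.** Window constraint $k$ may be dropped if $E_j(t)\le4t-2^k$ for all $t\in W_k$.
- **Rule 2.** Window constraint $k$ may be dropped if $t\,Z_j(t)\le5t-2^k$ for all $t\in W_k$.
- **Rule 3.** The rate constraint may be dropped if $j$ has no window constraint left and $Z_j\le1$.

Constraints (7a) are never dropped. Each step keeps $x$ feasible, so the program always has a solution.

The rules can be tested in polynomial time. The functions $E_j(t)$ and $Z_j(t)$ are right-continuous and change only at deadlines, while $4t-2^k$ and $5-2^k/t$ are continuous and increasing. It is thus enough to test $t=2^{k-1}$ and the deadlines in $W_k$.

### 4.2 Some rule always applies

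**Lemma 3** *Suppose that processor $j$ has $\nu\ge1$ remaining constraints of types (7b) and (7c), and that no rule applies to any of them. Then $Z_j>\nu$.*

*Proof* We omit the subscript $j$. If only the rate constraint remains, the claim is the failure of Rule 3. Otherwise the rate constraint remains together with $\nu-1\ge1$ window constraints. Let $\mathcal K$ be the set of their indices, and let $k_0=\min\mathcal K$.

Since Rule 2 fails for $k_0$, and Rule 1 fails for the other indices, there are times $s_k\in W_k$ with

$$s_{k_0}Z(s_{k_0})>h_{k_0}:=5s_{k_0}-2^{k_0},\qquad E(s_k)>h_k:=4s_k-2^k\quad(k\in\mathcal K\setminus\{k_0\}).$$

For $t\ge s_{k_0}$, let

$$g(t)=s_{k_0}Z(s_{k_0})+\sum_{i:\,s_{k_0}<d_i\le t}z_ic_i.$$

This function is nondecreasing, and $g(t)\ge E(t)$ because $c_i\le d_i$. Hence $g(t)>h_k$ whenever $k\in\mathcal K$ and $t\ge s_k$.

Give the positive quadrant the measure $d\mu=t^{-2}\,dt\,dy$. Let $Q_k=[s_k,\infty)\times(0,h_k]$ and $\Omega=\bigcup_{k\in\mathcal K}Q_k$. The set $\Omega$ lies under the graph of $g$, and $g(t)>\max_kh_k$ for all large $t$. Therefore

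$$\mu(\Omega)<\int_{s_{k_0}}^\infty\frac{g(t)}{t^2}\,dt=Z(s_{k_0})+\sum_{i:\,d_i>s_{k_0}}z_i\frac{c_i}{d_i}\le Z.$$

It remains to prove that $\mu(\Omega)\ge\nu$. We will find disjoint sets $A_k\subseteq\Omega$, $k\in\mathcal K$, with $\mu(A_{k_0})\ge2$ and $\mu(A_k)\ge1$ for the other $\nu-2$ indices.

*The sets.* Cut each horizontal strip $2^{l-1}<y\le2^l$ into two cells,

$$S_l^-=(0,2^{l-1})\times(2^{l-1},2^l],\qquad S_l^+=[2^{l-1},\infty)\times(2^{l-1},2^l].$$

All these cells are disjoint, and $\mu(S_l^+)=1$. If $k\ne k_0$ and $S_k^+\subseteq\Omega$, let $A_k=S_k^+$. For every other $k\in\mathcal K$, let

$$A_k=Q_k\cap\big(S_k^+\cup S_{k+1}^-\cup S_{k+2}^-\big).\tag{9}$$

Finally, enlarge $A_{k_0}$ by the set $[s_{k_0},\infty)\times(0,2^{k_0-1}]$, which lies below all the cells in use.

*Disjointness.* The only cell that two of the sets could share is $S^-_{k+2}$, between $A_k$ and $A_{k+1}$. If $A_k$ meets this cell, then $h_k>2^{k+1}$. Since $s_k\le2^k$, it follows that $S_{k+1}^+\subseteq Q_k$. In that case $A_{k+1}=S_{k+1}^+$, so there is no overlap.

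*Measure.* Consider a set defined through (9). Put $a=5$ if $k=k_0$, and $a=4$ otherwise. Dividing both coordinates by $2^{k-1}$ preserves $\mu$. It turns $s_k$ into some $s\in(1,2]$ and $h_k$ into $h=as-2\in(2,8]$. Adding the contributions of the strips, we get

$$\mu(A_k)=\frac{a-3}s+(\min\{h,4\}-2)\Big(\frac1s-\frac12\Big)+\max\{h-4,0\}\Big(\frac1s-\frac14\Big).$$

That is,

$$\mu(A_k)=\begin{cases}a+2-\dfrac{7-a}s-\dfrac{as}2&\text{if }s\le6/a,\\[2mm] a+\dfrac12-\dfrac{7-a}s-\dfrac{as}4&\text{if }s\ge6/a.\end{cases}$$

Both expressions are concave in $s$, so it suffices to evaluate at $s=1$, $s=6/a$ and $s=2$. For $a=4$ the values are $1,1,1$. For $a=5$ they are $5/2,\,7/3,\,2$. This proves the lemma. □

**Lemma 4** *The procedure ends in polynomial time with a 0/1 vector $\hat x$ that satisfies (7a).*

*Proof* Consider an extreme point with $v>0$ free variables, all strictly between 0 and 1. Let $n'$ be the number of tasks that have a free variable. Let $\nu_j$ be the number of remaining constraints of processor $j$. The free variables are determined by tight constraints, so $v\le n'+\sum_j\nu_j$. The free variables of each of the $n'$ tasks sum to 1, and thus

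$$\sum_jZ_j=v-n'\le\sum_j\nu_j.\tag{10}$$

Suppose that no rule applies. By Lemma 3, $Z_j>\nu_j$ whenever $\nu_j\ge1$. If $\nu_j=0$, then $Z_j\ge\nu_j$, with strict inequality if $j$ has a free variable. Some processor has a free variable, so (10) is contradicted.

Each iteration therefore fixes a variable or drops a constraint. There are at most $nm+m(K+2)$ iterations, and each solves a linear program of polynomial size. □

### 4.3 The speedup bound

**Theorem 1** *There is a deterministic polynomial-time algorithm with speedup bound $28/5=5.6$ for partitioning sporadic tasks with arbitrary deadlines upon unrelated processors. It returns a partition that is feasible at speed $28/5$ whenever (2) has a solution.*

*Proof* We verify (1) for the partition encoded by $\hat x$. Fix a processor and omit its subscript. When the procedure ends we have $z=0$, so Rules 1 and 3 apply to any constraints that remain. We may thus assume that every constraint is dropped at some moment, the rate constraint last. The solution $x$ that is current at that moment still satisfies the constraint.

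There is no demand for $t<1$. Let $t\in W_k$, with $0\le k\le K$. By (3), any nonnegative $x$ that satisfies the rate constraint also satisfies

$$\sum_iR_i(t)x_i\le H(t)\sum_iw_ix_i\le\sigma t+b_k.\tag{11}$$

Any nonnegative $x$ that satisfies window constraint $k$ also satisfies

$$\sum_iB_i(t)x_i\le2^k-b_k.\tag{12}$$

*Case 1: window constraint $k$ was dropped by Rule 1.* At that moment, (8) and (12) give

$$\sum_iB_i(t)\hat x_i\le2^k-b_k+E(t)\le4t-b_k.$$

At the moment when the rate constraint is dropped, (8), (11) and Lemma 1(a) give

$$\sum_iR_i(t)\hat x_i\le\sigma t+b_k+tZ\le(1+\sigma)t+b_k.$$

The total demand is at most $(5+\sigma)t=28t/5$.

*Case 2: window constraint $k$ was dropped by Rule 2.* The rate constraint was still present at that moment, so both (11) and (12) held. By Lemma 1(a), $\sum_iz_i\,\mathrm{dbf}_i(t)\le tZ(t)$. Hence (8) gives

$$\sum_i\mathrm{dbf}_i(t)\hat x_i\le(2^k-b_k)+(\sigma t+b_k)+(5t-2^k)=28t/5.$$

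Finally, let $t>2^K$. Since $d_{\max}\le2^{K-2}$, the bound already proved at time $2^{K-2}$ gives

$$\sum_iB_i(t)\hat x_i=\sum_iB_i(2^{K-2})\hat x_i\le\tfrac{28}5\cdot2^{K-2}\le\tfrac75t.$$

At the moment when the rate constraint is dropped, (8) and $u_i\le\min\{2w_i,1\}$ give $\sum_iu_i\hat x_i\le2+Z\le3$. So the later jobs demand at most $3t$, and the total is at most $22t/5$.

The running time is polynomial by Section 3.3 and Lemma 4. □

Assignment costs, such as energy, can be handled with no further loss. Let $x^*$ and every later extreme point minimize a given linear cost. The cost then never increases during the rounding, so $\hat x$ costs no more than any partition that is feasible at speed 1.

## 5 Lower bounds on the speedup factor

Both lower bounds use tasks with widely separated deadlines, a device taken from the hardness proof of [11]. For integers $L\ge2$ and $\ell\ge1$, define *probes* $1,\dots,\ell$. Probe $h$ has deadline $L^h$, period $L^\ell$, and WCET $L^h-L^{h-1}$ on the processors where it is allowed.

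Throughout this section, a task has WCET $3d_i$ on every processor where it is not explicitly allowed. No partition that is feasible at a speed below 3 uses such a pair.

**Lemma 5** *Any set of probes, placed on a processor where they are all allowed, has total demand at most $t$ for every $t>0$.*

*Proof* By telescoping, the probes with deadline at most $y$ have total WCET at most $y$. Write $t=aL^\ell+t'$, with $a$ an integer and $0\le t'<L^\ell$. Each probe contributes $a$ jobs, and one more if its deadline is at most $t'$. The demand is therefore at most $aL^\ell+t'$. □

### 5.1 Hardness below 5/2

We use two published results. Each is a polynomial-time reduction from satisfiability.

**Fact 1** (Petrank [12]) *There are constants $\gamma>0$ and $\Delta$ for which the following is NP-hard. We are given disjoint sets $X_1,X_2,X_3$ of size $q$, and a set of triples $\mathcal T\subseteq X_1\times X_2\times X_3$ in which every element occurs at least once and at most $\Delta$ times. We must distinguish between:*

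- *YES: $\mathcal T$ contains $q$ disjoint triples.*
- *NO: every family of disjoint triples in $\mathcal T$ has size at most $(1-\gamma)q$.*

**Fact 2** (Dinur, Guruswami, Khot and Regev [7]) *For every $\delta>0$ there is a $\kappa$ for which the following is NP-hard. Given a $\kappa$-uniform hypergraph $(V,\mathcal E)$, we must distinguish between:*

- *YES: some set of at most $\delta|V|$ vertices meets every edge.*
- *NO: every set of at least $\delta|V|$ vertices contains an edge.*

Fact 2 is Lemmas 4.2 and 4.3 in the arXiv version of [7], with vertex weights removed by duplication as described there.

**Theorem 2** *Let $\varepsilon>0$. It is NP-hard to distinguish constrained-deadline task systems that have a partition feasible at speed 1 from those that have none at speed $5/2-\varepsilon$. Hence, unless P = NP, no polynomial-time algorithm has a speedup bound below $5/2$.*

*Proof* Set $\delta=\gamma/(16\Delta)$, and let $L>1/\varepsilon$ be an even integer. Apply the reductions of Facts 1 and 2 to the same formula, so that both outputs are YES instances or both are NO instances. We take one copy of the $3/2$-hardness construction of Lenstra, Shmoys and Tardos [10] for each vertex, and couple the copies by probes.

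There is a *main* processor $(v,\tau)$ for each $v\in V$ and $\tau\in\mathcal T$. There are also $\lfloor\delta|V|\rfloor\cdot|\mathcal T|$ *spare* processors.

Each vertex $v$ has the following *short* tasks, all with deadline and period 2.

- Each element of $X_2\cup X_3$ gives one *element task* of WCET 1.
- Each element of $X_1$ that occurs in $g$ triples gives $g-1$ *dummy tasks* of WCET 2.

A short task of $v$ is allowed on all spare processors, and on those $(v,\tau)$ for which $\tau$ contains its element.

Finally, there is one probe for each pair $(e,\tau)\in\mathcal E\times\mathcal T$, so $\ell=|\mathcal E||\mathcal T|$. This probe is allowed on the processors $(v,\tau)$ with $v\in e$. All numbers have polynomially many bits, and all deadlines are constrained.

*The YES case.* Fix $q$ disjoint triples. For each $v$, place the element tasks on the processors $(v,\tau)$ of these triples. Place the dummy tasks on the remaining processors of $v$, one on each. Every main processor now holds total WCET 2.

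Let $S$ be a set of at most $\delta|V|$ vertices that meets every edge. For each $v\in S$, move the contents of each $(v,\tau)$ to its own spare processor. Put probe $(e,\tau)$ on a processor $(v,\tau)$ with $v\in e\cap S$. No processor holds both short tasks and probes. By Lemma 5, the partition is feasible at speed 1.

*The NO case.* Suppose that a partition is feasible at speed $5/2-\varepsilon$. By (1) at $t=2$, each processor holds short tasks of total WCET at most 4, and hence at most four short tasks. Call a main processor *overloaded* if its short tasks have total WCET at least 3.

Fix $v$, and discard those of its short tasks that lie on spare or overloaded processors. Suppose that $r_v$ tasks are discarded, of which $r'$ are dummies. Each $(v,\tau)$ now holds either one dummy or at most two element tasks. Exactly $q+r'$ of these processors hold no dummy, and together they hold $2q-(r_v-r')$ element tasks. So at least $q-r_v$ of them hold two element tasks. The corresponding triples are pairwise disjoint on $X_2\cup X_3$.

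For an element of $X_1$, the number of dummy-free processors of $v$ whose triple contains it is one more than the number of its discarded dummies. Deleting at most $r'\le r_v$ of the triples therefore makes them disjoint on $X_1$ as well. Thus $q-2r_v\le(1-\gamma)q$. Since $|\mathcal T|\le\Delta q$, we obtain

$$r_v\ge\gamma q/2\ge8\delta|\mathcal T|.$$

Summing over $v$, at least $8\delta|V||\mathcal T|$ short tasks lie on spare or overloaded processors. The spare processors hold at most $4\delta|V||\mathcal T|$ of them. So at least $\delta|V||\mathcal T|$ main processors are overloaded.

By averaging, there is a triple $\tau$ such that $(v,\tau)$ is overloaded for at least $\delta|V|$ vertices $v$. These vertices contain an edge $e$, and probe $(e,\tau)$ must then lie on an overloaded processor. Let $t$ be the deadline of this probe, which is even. The demand on that processor at $t$ is at least

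$$\tfrac32t+\big(1-\tfrac1L\big)t>\big(\tfrac52-\varepsilon\big)t,$$

a contradiction. □

### 5.2 The limit of the linear relaxation

**Theorem 3** *For every $\varepsilon>0$ there is a constrained-deadline task system that has no partition feasible at speed $3-\varepsilon$, but has a fractional assignment $x$ on admissible pairs with $\sum_i\mathrm{dbf}_{ij}(t)x_{ij}\le t$ for all $j$ and all $t>0$.*

*Proof* Choose an integer $L\ge3$ with $3/L<\varepsilon$. Arrange $L^2$ processors in $L$ rows of $L$ processors each. The tasks are as follows.

- Each processor has a private task with deadline and period $L$ and WCET $L-2$, allowed only there.
- Each row has a task with deadline, period and WCET $L$, allowed on that row.
- Each of the $L^L$ ways of choosing one processor from every row has a probe, allowed on the chosen processors.

Spread every task evenly over its allowed processors. By Lemma 5, the fractional demand on any processor is at most $(1-2/L)t+t/L+t/L=t$.

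In a partition that uses only allowed pairs, the row tasks choose one processor from every row. The probe for this choice shares a processor with a row task and a private task. At the deadline $t$ of the probe, which is a multiple of $L$, the demand there is at least $(1-2/L)t+t+(1-1/L)t>(3-\varepsilon)t$. □

This fractional assignment satisfies (2). Together with Theorem 1, we obtain the following.

**Corollary 1** *The integrality gap of (2), measured as the worst-case speedup needed by a system for which (2) has a solution, lies between 3 and $28/5$. The lower bound holds even if the exact demand constraint is imposed at every $t>0$.*

## 6 Summary and conclusions

We have shown that sporadic tasks with arbitrary deadlines can be partitioned upon unrelated processors in polynomial time with speedup bound 5.6. Unless P = NP, no polynomial-time algorithm achieves a bound below 2.5, even for constrained deadlines. For constrained deadlines, the range of possible values of the best bound thus shrinks from $[2,\,7.83]$ to $[2.5,\,5.6]$.

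The exact value remains open. By Theorem 3, a bound below 3 would need more than the demand constraints of the linear relaxation. Our guarantees are worst-case ones, and we have not evaluated the algorithm experimentally.

## References

1. N. Bansal, L. Rohwedder, and O. Svensson. Flow time scheduling and prefix Beck–Fiala. In *Proc. 54th ACM Symposium on Theory of Computing* (2022)
2. S. K. Baruah, V. Bonifaci, R. Bruni, and A. Marchetti-Spaccamela. ILP models for the allocation of recurrent workloads upon heterogeneous multiprocessors. *Journal of Scheduling*, 22 (2019)
3. S. K. Baruah and N. Fisher. The partitioned multiprocessor scheduling of deadline-constrained sporadic task systems. *IEEE Transactions on Computers*, 55(7):918–923 (2006)
4. S. Baruah, A. Mok, and L. Rosier. Preemptively scheduling hard-real-time sporadic tasks on one processor. In *Proc. 11th Real-Time Systems Symposium*, pages 182–190 (1990)
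5. K. Bérczi, S. Liu, V. Reis, and J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983 (2026)
6. J. Chen and S. Chakraborty. Resource augmentation for uniprocessor and multiprocessor partitioned scheduling of sporadic real-time tasks. *Real-Time Systems*, 49(4):475–516 (2013)
7. I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5):1129–1146 (2005); arXiv:cs/0304026
8. R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica*, 2:113–129 (1987)
9. L. C. Lau, R. Ravi, and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press (2011)
10. J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271 (1990)
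11. A. Marchetti-Spaccamela, C. Rutten, S. van der Ster, and A. Wiese. Assigning sporadic tasks to unrelated machines. *Mathematical Programming*, 152:247–274 (2015)
12. E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4(2):133–157 (1994)
13. A. Wiese, V. Bonifaci, and S. Baruah. Partitioned EDF scheduling on a few types of unrelated multiprocessors. *Real-Time Systems*, 49(2):219–238 (2013)
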